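# Nonconvergence of a hybrid least squares method with Jacobian corrections, and the critical growth of its matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the simple hybrid method with Jacobian corrections of Lukšan, Matonoha and Vlček, realized with dog-leg steps, is not globally convergent. Let $n\ge3$ and let the initial radius be small relative to the distance from the solution. Then the method can converge to a nonstationary point although the residual mapping is an arbitrarily small $C^\infty$ perturbation of the identity of $R^n$. We also determine how fast the model matrices $B_i$ must grow for such a failure. For square systems with nonsingular Jacobian matrices and a uniformly convex sum of squares, a run with $\|B_i\|\le M$ reaches a fixed accuracy in $O(M^{1/3}\log M)$ iterations. For $n\ge4$, a number of iterations of order $M^{1/3}$ can be necessary. In the same class of $C^2$ problems, the bound $\|B_i\|=O(i^a)$ guarantees convergence if $a<3$, and does not if $a>3$ and $n\ge4$. A modified restart test restores global convergence.

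## 1 Introduction

Let $f:R^n\to R^m$ have the Jacobian matrix $J(x)$, and put

$$F(x)=\tfrac12\|f(x)\|^2,\qquad g(x)=\nabla F(x)=J^T(x)f(x).$$

Norms are Euclidean or spectral, and $x_1$ denotes the starting point. Our positive results use the following assumptions. Our examples satisfy both.

**Assumption A1** The mapping $f$ is of class $C^2$, the level set $\{x:F(x)\le F(x_1)\}$ is compact, and $J$ has full column rank on this set. We write $\overline J$ for a bound of $\|J\|$ there.

**Assumption A2** We have $m=n$, and $\underline GI\preceq\nabla^2F(x)\preceq\overline GI$ on $R^n$, where $\underline G>0$.

Hybrid methods [1], [5] use the Gauss–Newton model while $F$ decreases quickly and a quasi-Newton model otherwise. Lukšan, Matonoha and Vlček [8] establish global convergence for many such methods by bounding the growth of the model matrices $B_i$. Their tool is Powell's theorem [12], which gives $\liminf\|g_i\|=0$ for a trust region method if

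$$\sum_i 1/M_i=\infty,\qquad M_i=\max_{j\le i}\|B_j\|.$$

The new method of [8, Section 8], also published in [9], corrects an approximation of the Jacobian matrix instead of the Hessian matrix. The abstract of [8] announces global convergence for all the hybrid methods, but no convergence theorem is stated for this one.

We show that such a theorem is false even arbitrarily close to the problem $f(x)=x$, if $n\ge3$ (Theorem 1). We then find the critical growth exponent for this method. If matrices may be chosen freely, the exponent is one, since $B_i=(i+1)^aI$ with $a>1$ prevents convergence already for $f(x)=x$. For the matrices that the method generates, the exponent is three under A1 and A2 with $n\ge4$ (Theorems 2 and 3). Under these assumptions no failure is possible for $n\le2$ (Theorem 4). Theorem 5 gives a remedy that needs only A1.

The trust region examples with growing matrices in [12] and [4] prescribe the matrices, whereas ours have to come from the update. Well-known failures of quasi-Newton updates concern line searches: the BFGS method on nonconvex functions [3], [10], and the DFP method on a uniformly convex $C^2$ function [7]. We use the familiar device of constructing the data first and interpolating them by disjoint bump functions, as in [6] and [14]. The determinant argument in Section 5 is in the tradition of [2].

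## 2 The hybrid method with Jacobian corrections

We usually drop the index $i$ and write $+$ for $i+1$. The method maintains a matrix $A\in R^{m\times n}$ of full column rank with $A^Tf=g$. Its model is $Q(d)=g^Td+\frac12d^TBd$, where $B=A^TA$. Put

$$d^C=-\alpha g,\qquad \alpha=\frac{\|g\|^2}{\|Ag\|^2},\qquad d^N=-B^{-1}g .$$

If $\Delta\le\|d^C\|$, the dog-leg step is the *gradient step* $d=-\Delta g/\|g\|$. Otherwise it is the *mixed step* $d=(1-\lambda)d^C+\lambda d^N$, with the largest $\lambda\in(0,1]$ such that $\|d\|\le\Delta$.

Both $\|d\|$ and $\pi=-g^Td$ are nondecreasing along the dog-leg path (see [11, Chapter 4]). The convex set $\{d:d^TBd\le-g^Td\}$ contains $0$, $d^C$ and $d^N$, so

$$\pi/2\le-Q(d)\le\pi. \tag{1}$$

If $m=n$, then $Ad^N=-f$, and a mixed step satisfies

$$\pi=(1-\lambda)h^2+\lambda\|f\|^2,\qquad h=\frac{\|g\|^2}{\|Ag\|}\le\|f\|,\qquad \|d^C\|=\frac{h^2}{\|g\|}. \tag{2}$$

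Let $\rho=(F(x+d)-F(x))/Q(d)$. The step is accepted if $\rho\ge\underline\rho$. We admit every deterministic choice of radii $\Delta_i\le\overline\Delta$ such that

$$\begin{aligned}
\rho<\underline\rho\ &\Rightarrow\ \underline\beta\|d\|\le\Delta_+\le\overline\beta\|d\|,\\
\rho\ge\underline\rho\ &\Rightarrow\ \|d\|\le\Delta_+\le\overline\gamma\Delta,\\
\rho>\overline\rho\ &\Rightarrow\ \Delta_+\ge\min(\underline\gamma\|d\|,\overline\Delta).
\end{aligned} \tag{3}$$

Here $0<\underline\beta\le\overline\beta<1<\underline\gamma\le\overline\gamma$ and $0<\underline\rho\le\overline\rho<1$. These six numbers and $\vartheta\in(0,1)$ are called the *parameters*. The radius rule is fixed throughout.

**Description 1.** Let $A_1=J_1$. A rejected step changes neither $x$ nor $A$. After an accepted step, stop if $g_+=0$. Otherwise put

$$s=d,\qquad y=g_+-g,\qquad \tilde y=y-\frac{g_+^Ts}{\|f_+\|^2}\,g_+ .$$

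If $F-F_+\ge\vartheta F$ or $s^T\tilde y\le0$, *restart* with $A_+=J_+$. Otherwise set

$$A_+=\Pi A+\frac{f_+g_+^T}{\|f_+\|^2}+vw^T,\qquad w=\frac{\tilde y}{\sqrt{s^T\tilde y}}. \tag{4}$$

Here $\Pi$ is the orthogonal projector onto the complement of the plane $\mathrm{span}(f_+,As)$. The vector $v$ is a unit vector in that plane orthogonal to $f_+$, with its sign chosen by any fixed rule. We also restart if $f_+$ and $As$ are dependent or if (4) is rank deficient.

**Remark 1.** This is the method of [8, Description 4] without scaling. For $s^Ty>0$, the restart test there reads

$$\frac{F-F_+}{F}\ge\min\Big(\vartheta,\ 1-\frac{(s^Tg_+)^2}{\|f\|^2s^Ty}\Big),$$

which is equivalent to ours. For $s^Ty\le0$ the update of [8] is undefined.

That update, given by [8, (95), (99)–(101)], uses a vector $\tilde z\in\mathrm{span}(f_+,As)$ with $f_+^T\tilde z=s^Tg_+$ and $\|\tilde z\|^2=s^Ty$. Hence

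$$\tilde z=\frac{s^Tg_+}{\|f_+\|^2}f_++\sqrt{s^T\tilde y}\;v .$$

The columns of $A_+-A$ lie in this plane, so $\Pi A_+=\Pi A$. By [8, Theorem 15], $A_+^Tf_+=g_+$ and $A_+^T\tilde z=y$. Thus $A_+^Tv=w$, and (4) follows. The denominator in [8, (101)] vanishes when $\tilde z$ is parallel to $As$, and (4) is then the continuous extension. The vector $\tilde y$ also occurs in the structured update of Sheng and Zou [13]; see [8, Theorem 17].

The three terms in (4) have orthogonal ranges. Therefore

$$\|A_+z\|^2=\|\Pi Az\|^2+\frac{(g_+^Tz)^2}{\|f_+\|^2}+(w^Tz)^2,\qquad \|A_+s\|^2=s^Ty. \tag{5}$$

**Lemma 1.** *Let $m=n$, let $A$ be nonsingular, and let $A_+$ be given by (4). Let $p\neq0$ be a vector in $\mathcal P=\mathrm{span}(s,A^{-1}f_+)$ with $\tilde y^Tp=0$. If $g_+^Tp\ne0$, then $A_+$ is nonsingular and*

$$d_+^N=-\frac{\|f_+\|^2}{g_+^Tp}\,p. \tag{6}$$

*If $s$ is a mixed step, then*

$$(1-\lambda)\alpha\,\Pi Ag=-\lambda\Pi f=\lambda\Pi(f_+-f). \tag{7}$$

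**Proof** The kernel of $\Pi A$ is $\mathcal P$. Since $\tilde y^Ts>0$, its intersection with $\tilde y^\perp$ is spanned by $p$. Nonsingularity now follows from (5), and (6) from $A_+p=(g_+^Tp)f_+/\|f_+\|^2$. To obtain (7), apply $\Pi$ to $As=-(1-\lambda)\alpha Ag-\lambda f$. □

## 3 Cycles that reduce the trust region radius

In this section $m=n$. For $f(x)=x$, a step towards the origin gives $\tilde y=0$. The vector $w$ is discontinuous there, so a tiny change of the data can make $d^C$ very short. At the same time it can make $d^N$ almost orthogonal to $g$. The method then has to reduce its radius.

We first specify the values returned at the trial points and construct $f$ later. The *standard answer* at $x$ is $f=x$, $J=I$. At some accepted points we prescribe instead a vector $f_+$ with $\|f_+\|=\|x_+\|$ and a gradient $g_+$, together with

$$J_+=I+f_+(g_+-f_+)^T/\|f_+\|^2. \tag{8}$$

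Then $J_+^Tf_+=g_+$, and $F=\|x\|^2/2$ at every trial point. A *standard state* is one with $f=g=x$ and $A=I$.

Let $t$ be small. Below, all points have norms between 1 and 2, steps have lengths $O(t)$, and $\|g-x\|=O(t)$. We use three observations.

**(O1)** The test $F-F_+\ge\vartheta F$ never holds. Every step with $\pi\ge\|d\|/2$ is accepted, since (1) gives $\rho\ge1-O(t)$.

**(O2)** Let $P$ be the orthogonal projector onto $x_+^\perp$. The standard answer at $x_+$ gives $\tilde y=Ps+x-g$. In particular, after a gradient step from a point with $g=x$, it gives $\tilde y=0$ and produces a standard state.

**(O3)** We may prescribe $\tilde y=O(t)$ instead of $g_+$. Indeed, the definition of $\tilde y$ reads $\Psi(g_+)=g+\tilde y$, where $\Psi(z)=(1-z^Ts/\|x_+\|^2)z$. On bounded sets $\Psi'=I+O(t)$, and $\Psi(x_+)=x+Ps$. Hence there is a solution satisfying

$$g_+=\mu(g+\tilde y),\quad \mu=1+O(t),\qquad \|g_+-x_+\|\le2\big(\|g-x\|+\|\tilde y\|+\|Ps\|\big). \tag{9}$$

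**Lemma 2.** *Let $K\ge1$ and $\Lambda=120K\overline\gamma^2$. Let $t,\eta>0$ be sufficiently small in terms of $K$ and the parameters. Suppose that $5/4\le\|x\|\le2$, $t\le\Delta\le Kt$, $\|g-x\|\le K\eta t$, and*

$$\frac\Lambda t\le\|Ag\|\le\frac{3\Lambda}t,\qquad \|d^N\|\ge t^{-3},\qquad \min\big(\|Ax\|,\|A(x-g)\|\big)^2\le\frac Kt. \tag{10}$$

*With standard answers, the method rejects finitely many steps, accepts a mixed step, and then accepts a gradient step. It is then in a standard state with radius at most $t/2$.*

*Both accepted steps have length at least $ct$, and all trial points except the last have norm $\|x\|+O(t^2)$. The constants depend only on $K$ and the parameters.*

**Proof** (a) By (10), $t/(12\Lambda)\le h\le9t/\Lambda$. Put $c_1=\underline\beta\sqrt{1-\underline\rho}$ and consider any radius $\Delta\in[c_1h,Kt]$. For small $t$, the step is mixed, $\|d\|=\Delta$, and $\lambda\le2Kt^4$. Thus $h^2\le\pi\le2h^2$ by (2). For small $\eta$, we also have $\|g-x\|\le c_1h/4$. The actual decrease equals $\pi+(g-x)^Td-\Delta^2/2$, so

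$$\pi-\tfrac34\Delta^2\le F(x)-F(x+d)\le\pi-\tfrac14\Delta^2. \tag{11}$$

Hence the step is rejected if $\Delta\ge3h$, and accepted if $\Delta^2\le(1-\underline\rho)h^2$. By (3), the first accepted step satisfies

$$c_1h\le\|s\|\le3h .$$

The assertion about the norms of the trial points also follows from (11).

(b) At the accepted point, $x_+^Ts=O(h^2)$. By (O2), $\|\tilde y-s\|\le\|s\|/2$ for small $t$. Thus $s^T\tilde y\ge\|s\|^2/2$ and $\|w\|\le3$. From (7),

$$\|\Pi Ag\|=O(\lambda/h^2)=O(t^2).$$

Since $g_+=x+s$, we have $\Pi Ag_+=\Pi Ax$. By (10), this vector has norm at most $1+\sqrt{K/t}$. Now (5) gives $\|A_+g_+\|^2\le4K/t$ for small $t$. The same bound holds if a restart occurs. Consequently

$$\|d_+^C\|\ge\frac{t}{4K}>3\overline\gamma h\ge\Delta_+ .$$

The next step is therefore a gradient step. By (O1) and (O2) it produces a standard state, with radius at most $3\overline\gamma^2h\le t/2$. □

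**Lemma 3.** (Cycle) *There are constants $C,t_0,\eta_0>0$, depending only on the parameters, with the following property. Let $n\ge3$ and $0<\eta\le\eta_0$. Suppose that the method is in a standard state with $3/2\le\|x\|\le2$ and $\Delta=t\le t_0$. Then answers can be chosen so that, after finitely many iterations, it reaches a standard state at a point $x'$ with radius at most $t/2$. Moreover:*

1. *All trial points lie within $Ct$ of $x$. Those other than $x'$ have norms in $[\|x'\|+t/C,\ \|x\|-t/C]$. Each accepted point is at least $t/C$ away from the other trial points.*
2. *The answer at each trial point $z$ satisfies $\|f-z\|\le C\eta t^2$ and $\|J-I\|\le C\eta t$. It is standard at $x'$ and at rejected points.*
3. *If $n\ge4$, then $\|B\|\le C\eta^{-2}t^{-3}$ throughout the cycle.*

**Proof** Choose an orthonormal basis with $x=\|x\|e_1$. We lead the method to a state satisfying the hypotheses of Lemma 2. In (a)–(d), the constants in $O(\cdot)$ depend only on $\overline\gamma$, provided $t$ is small in terms of $\Lambda$. We can therefore fix $K$ first, then $\Lambda$, and finally $t_0$ and $\eta_0$. All steps in (a)–(d) are accepted by (O1).

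(a) *A gradient step with a large correction.* Suppose that $s=-\|s\|e$, where $e=g/\|g\|$ is orthogonal to $e_2$ and $e_3$. Suppose also that $t\le\|s\|\le\overline\gamma t$ and $\|A\|\le2$. Take $\delta,\nu>0$ with $\delta\le\eta^2t^2$ and $\delta\nu\le\eta t$. Let $f_+$ be the positive multiple of $A(e+\eta t^2e_3)$ with norm $\|x_+\|$, and prescribe

$$\tilde y=\|s\|(\eta e_2-\delta e+\delta\nu e_3).$$

Then $s^T\tilde y=\delta\|s\|^2$ and $\mathcal P=\mathrm{span}(e,e_3)$. Lemma 1 applies with $p=\nu e+e_3$, because $g_+^Tp=\mu\nu\|g\|$ by (9). Hence $A_+$ is nonsingular and

$$d_+^N=-\frac{\|f_+\|^2}{\mu\|g\|}\Big(e+\frac{e_3}\nu\Big). \tag{12}$$

Furthermore,

$$\|w\|=O\Big(\frac\eta{\sqrt\delta}\Big),\qquad
w^Tg_+=\mu\,\frac{\|\tilde y\|^2-\delta\|s\|\|g\|}{\sqrt\delta\,\|s\|}=(1+O(t))\frac{\eta^2\|s\|}{\sqrt\delta}. \tag{13}$$

By (5), $w^Tg_+\le\|A_+g_+\|\le w^Tg_++O(1)$.

(b) *The case $n=3$.* Apply (a) to the first step, with

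$$\sqrt\delta=\frac{\eta^2t^2}{2\Lambda},\qquad \nu=t^4 .$$

By (9), $\|g_+-x_+\|=O(\eta t)$. Relations (12) and (13) give the first two conditions in (10). Since $x_+$ is parallel to $s$ and $\|A_+s\|^2=s^Ty=O(t^2)$, we have $\|A_+x_+\|=O(1)$. Thus Lemma 2 applies.

(c) *The case $n\ge4$: the first two steps.* Here we use three steps in order to keep the matrices smaller. They depend on a number $\sigma>0$, which is chosen after $t$ and $\eta$.

In the first step prescribe

$$f_+=\|x_+\|(\cos\sigma\,e_1+\sin\sigma\,e_4),\qquad \tilde y=\sigma t(e_4-e_1).$$

Lemma 1 with $p=e_1+e_4$ shows that $A_+$ is nonsingular. We have $\|w\|^2=2\sigma$ and $g_+\in\mathrm{span}(e_1,e_4)$. As $\sigma\to0$,

$$f_+\to x_+,\qquad g_+\to x_+,\qquad A_+\to I-e_4e_4^T .$$

For small $\sigma$ the second step is therefore a gradient step. Apply (a) to it, with $\delta=\eta^4\|s\|^3/20$ and $\nu=1/\eta$. Denote the resulting state again by $x,g,A,\Delta$. From (9) and (13),

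$$\|g-x\|=O(\eta t),\quad \|A\|=O(\eta^{-1}t^{-3/2}),\quad \|Ag\|=O(t^{-1/2}),\quad \|d^C\|\le\Delta/2. \tag{14}$$

By (12), $-d^N$ makes the angle $\arctan\eta$ with $e$, whereas $g$ makes an angle $O(\eta t)$ with $e$. The third step $s$ is mixed, with $\|s\|=\Delta$ and $\lambda\|d^N\|\ge\|s\|/2$. The sine of its angle with $-g$ therefore lies in $[\eta/4,2\eta]$. It follows that $\|Ps\|=O(\eta t)$, and that

$$u=g-\frac{g^Ts}{\|s\|^2}\,s$$

has norm between two positive constant multiples of $\eta$.

(d) *The third step.* Let $\sigma\to0$ along a sequence for which the second and third radii converge, as does the vector $v$ of the second update. The limits of $x,g,s,u$ lie in $e_4^\perp$. The limit $\bar A$ of $A$ has zero fourth row and column. On $e_4^\perp$ it is the result of applying (a) to the identity matrix, so it is nonsingular there.

Let $f_+$ be the positive multiple of $x_++\eta t^2e_4$ with norm $\|x_+\|$. Its limit is outside the range of $\bar A$. Hence $\|A^{-1}f_+\|\to\infty$. Along a subsequence, the unit vector $p=A^{-1}f_+/\|A^{-1}f_+\|$ tends to an element of $\ker\bar A$, that is, to $\pm e_4$. In particular, $f_+$ and $As$ are independent for small $\sigma$. If $g^Tp=0$, replace $p$ by the normalized vector $p+\sigma s$. Thus $p\in\mathcal P$ and $0\ne g^Tp\to0$.

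Prescribe

$$\tilde y=(I-pp^T)(tu+\delta's),\qquad \sqrt{\delta'}\,\|s\|=\frac{t^2\|u\|^2}{2\Lambda}.$$

In the limit the projector has no effect, and

$$s^T\tilde y=\delta'\|s\|^2,\qquad g^T\tilde y=(1+O(t))\,t\|u\|^2,\qquad \|\tilde y\|=O(t\|u\|).$$

Together with (9), this gives for small $\sigma$

$$\|g_+-x_+\|=O(\eta t),\qquad w^Tg_+=(1+O(t))\frac{2\Lambda}t,\qquad \|w\|=O\Big(\frac\Lambda{\eta t}\Big).$$

Since $\Pi As=0$, (14) implies

$$\|\Pi Ag_+\|\le\|Ag\|+\|A\|\,\|g_+-g-s\|=O(t^{-1/2}).$$

The first condition in (10) now follows from (5). Next, $g_+^Tp=\mu g^Tp$ is nonzero and tends to zero. By Lemma 1, $A_+$ is nonsingular and $\|d_+^N\|\to\infty$, which gives the second condition. Finally, if $\Lambda\sqrt t\le1$, then $\|A_+\|=O(\eta^{-1}t^{-3/2})$. Hence $\|A_+(x_+-g_+)\|^2=O(1/t)$, which is the third condition. We fix a sufficiently small $\sigma$ from the sequence.

(e) Complete the cycle by Lemma 2. Each step in (b)–(d), and the final gradient step, decreases $\|x\|$ by at least a constant multiple of $t$. The trial points in between lie within $O(t^2)$ of one sphere. The accepted one among them is at least $\|s\|$ away from its predecessor and at least $(1/\overline\beta-1)\|s\|$ away from the rejected ones. This proves assertion 1.

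All answers satisfy $\|f_+-x_+\|=O(\eta t^2)$ and $\|g_+-x_+\|=O(\eta t)$, so (8) gives assertion 2. Assertion 3 follows from (c) and (d), because the update in Lemma 2 increases $\|A\|$ by at most 4. □

**Remark 2.** The exceptional case in Remark 1 can be avoided. If it occurs, rotate $f_+$ by an arbitrarily small angle within $\mathrm{span}(f_+,As)$, keeping $g_+$. This leaves $\Pi$, $\mathcal P$ and $B_+$ unchanged, and $\tilde z$ is no longer parallel to $As$.

The lemmas also hold if every step with $\rho>0$ is accepted, as in the experiments of [8]. The only change is an extra factor $\underline\beta$ in the lower bound for the length of the last step.

## 4 Nonconvergence and lower bounds

We decrease $t_0$ so that $t_0\le1/2$ and $8Ct_0\le1$. We write $\|\varphi\|_{C^q}$ for the supremum of the norms of the derivatives of $\varphi$ of orders $0,\dots,q$.

**Theorem 1.** (Nonconvergence) *Let $m=n\ge3$, $\|x_1\|=2$ and $\Delta_1\le t_0$. For every integer $q\ge2$ and every $\varepsilon>0$ there is a mapping $\varphi\in C^\infty$, supported in $\{1\le\|x\|\le2\}$ and satisfying $\|\varphi\|_{C^q}\le\varepsilon$, with the following property. Applied to $f(x)=x+\varphi(x)$, the method of Description 1 converges to a point $\bar x$ with $\|g(\bar x)\|\ge3/2$.*

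**Theorem 2.** (Lower bounds) *Let $m=n\ge4$, $\|x_1\|=2$, $\Delta_1\le t_0$ and $0<\varepsilon\le1$. Each of the following occurs for a mapping $f(x)=x+\varphi(x)$, where $\varphi$ is supported in $\{1\le\|x\|\le2\}$ and $\|\varphi\|_{C^2}\le\varepsilon$.*

*(a) For every sufficiently large $M$ there is such a $\varphi\in C^\infty$ for which*

$$\|B_i\|\le M\quad\text{and}\quad\|g_i\|\ge1\qquad\text{for all } i\le c(\varepsilon^2M)^{1/3}.$$

*Here $c>0$ is independent of $M$ and $\varepsilon$.*

*(b) For every $a>3$ there is such a $\varphi\in C^2$ for which $\|B_i\|=O(i^a)$ and the iterates converge to a nonstationary point.*

**Proof of Theorems 1 and 2** (a) Take thresholds $\tau_k\ge0$ with $\overline\gamma\sum_k\tau_k\le t_0$. We construct the run in stages. Stage $k$ starts in a standard state with radius $t_k$.

If $t_k\ge\tau_k$, the stage is a cycle of Lemma 3 with some $\eta_k\le\eta_0$. Otherwise it is one gradient step with the standard answer, which produces a standard state by (O2). Thus $t_{k+1}\le\max(t_k/2,\overline\gamma\tau_k)$, and

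$$t_k\le t_0,\qquad \sum_kt_k\le2\Delta_1+2\overline\gamma\sum_k\tau_k\le4t_0 .$$

All trial points stay within $4Ct_0\le1/2$ of $x_1$, so the construction can be continued. If there are infinitely many stages, the iterates converge to a point $\bar x$ with $\|\bar x\|\ge3/2$.

(b) Fix $\chi\in C^\infty$, supported in the unit ball and equal to 1 near the origin. For each point $x_i$ of stage $k$ with a nonstandard answer, define

$$\varphi_i(x)=\chi\Big(\frac{3C(x-x_i)}{t_k}\Big)\big(f_i-x_i+(J_i-I)(x-x_i)\big).$$

Different stages occupy spherical shells with disjoint interiors. By Lemma 3, the supports of the $\varphi_i$ are disjoint, and each contains only its own trial point. The same lemma gives

$$\sup_x\|D^j\varphi_i(x)\|\le C_j\,\eta_k\,t_k^{2-j},\qquad j\ge0. \tag{15}$$

Put $\varphi=\sum_i\varphi_i$. Then $f=x+\varphi$ reproduces all answers, so the constructed run is the actual run on $f$. At the start of each stage $g=x$. Hence $g(\bar x)=\bar x$ whenever there are infinitely many stages and $\varphi\in C^1$.

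(c) For Theorem 1, take $\tau_k=0$ and $\eta_k=\eta\,t_k^{q+k}$. Then $t_k\le2^{-k}$. By (15) the series converges in every $C^j$, and $\|\varphi\|_{C^q}\le\varepsilon$ if $\eta$ is small.

(d) For Theorem 2(a), let $\eta_k=\eta$ be a sufficiently small constant multiple of $\varepsilon$, and put

$$\tau_k=\tau=\big(C\eta^{-2}/M\big)^{1/3}.$$

Perform only $\lfloor t_0/(\overline\gamma\tau)\rfloor$ stages. Then $\varphi$ is a finite sum, and $\|\varphi\|_{C^2}\le\varepsilon$ because the supports are disjoint. During these stages $\|B_i\|\le M$ and $\|g_i\|\ge1$ by Lemma 3. Each stage contains at least one iteration, which gives the asserted count.

(e) For Theorem 2(b), write $a=3b+2b'$ with $b>1$ and $b'>0$. Take $\tau_k=\tau k^{-b}$ and $\eta_k=\eta k^{-b'}$, with $\tau$ and $\eta$ small. The supports are disjoint and the $C^2$ norms in (15) tend to zero, so the series converges in $C^2$. An iteration $i$ of stage $k$ has $k\le i$ and

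$$\|B_i\|\le\max\big(1,C\eta_k^{-2}\tau_k^{-3}\big)=O(i^a).\qquad\square$$

**Remark 3.** In these examples $J=I+O(\varepsilon)$ and $\nabla^2F=I+O(\varepsilon)$ everywhere, and $f(0)=0$. For small $\varepsilon$ they are zero residual problems satisfying A1 and A2. The Gauss–Newton method and the simple hybrid BFGS method converge on them, by the global convergence assertions of [8, Theorems 9 and 11]. Every step satisfies $s^Ty\ge\|y\|^2/2$, so the safeguard that [8] uses for Hessian updates would never be activated.

The normalization $\|x_1\|=2$ is inessential. Rescaling $f$ to $Rf(x/R)$ gives Theorem 1 for every initial pair with $\Delta_1\le t_0\|x_1\|/2$.

## 5 Upper bounds and global convergence

In this section $\varepsilon$ is a gradient tolerance. We write $X\lesssim Y$ if $X\le CY$, where $C$ may depend on $n$, $\varepsilon$, $F(x_1)$, $\Delta_1$, $\overline\Delta$, the parameters, and the bounds $\overline J,\underline G,\overline G$. If only A1 is assumed, $\overline G$ bounds $\|\nabla^2F\|$ on the $\overline\Delta$-neighborhood of the level set. At iterates with $\|g\|\ge\varepsilon$, both $\|f\|$ and $\|g\|$ lie between positive constants.

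**Lemma 4.** *Let A1 hold and let $\|g_i\|\ge\varepsilon$ for $i\le N$. The following statements hold for these iterations.*

*(a) The sum of $\pi$ over the accepted steps is at most $2F(x_1)/\underline\rho$.*

*(b) If $\rho\le\overline\rho$, then $\pi\lesssim\|d\|^2$.*

*(c) If $\|B_i\|\le M$ for $i\le N$, where $M\ge1$, then $\Delta_i\gtrsim1/M$.*

*(d) If A2 holds, every accepted step satisfies $\|s\|^2\lesssim\pi$.*

**Proof** Statement (a) follows from (1). Statement (b) follows from (1) and the inequality $F(x)-F(x+d)\ge\pi-\overline G\|d\|^2/2$. Statement (d) follows from $0\le F-F_+\le\pi-\underline G\|s\|^2/2$.

For (c), note that $\Delta_+\ge\underline\beta\|d\|$ always holds. A mixed step has $\|d\|\ge\|d^C\|\ge\varepsilon/M$. A rejected gradient step has $\|d\|\gtrsim1$ by (b). An accepted gradient step does not decrease the radius. □

**Theorem 3.** (Upper bound) *Let A1 and A2 hold. Consider the method of Description 1, possibly with additional restarts after accepted steps. If $\|g_i\|\ge\varepsilon$ and $\|B_i\|\le M$ for $i\le N$, where $M\ge2$, then*

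$$N\lesssim M^{1/3}\log M .$$

*Consequently, a run that does not converge to the minimizer has $M_i\ge c\,(i/\log i)^3$ for some $c>0$ and all large $i$. In particular, $\|B_i\|=O(i^a)$ with $a<3$ implies convergence.*

**Proof** Put $D=\kappa M^{-1/3}$, where $\kappa\in(0,1]$ will be a small constant. The constants in $\lesssim$ do not depend on $\kappa$ until it is fixed. By Lemma 4(a), there are $O(1/D)$ accepted steps with $\pi\ge D$. It suffices to show that a block of consecutive iterations with indices below $N$, containing no such step, has length $O(\log M)$.

(a) Consider an accepted step in the block. By Lemma 4(d), $\|s\|\lesssim\sqrt D$. If the step is mixed, then $\lambda\lesssim\pi$ by (2), so $\lambda\le1/2$ for small $\kappa$. In either case

$$\|s\|=\Delta\le\Delta_+\le\overline\gamma\|s\|,$$

and $\Delta_+\ge\underline\gamma\Delta$ if $\rho>\overline\rho$.

The level set is convex, so $\|f_+-f\|\le\overline J\|s\|$. For a mixed step followed by an update, (2) and (7) give

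$$\|Ag\|^2\gtrsim1/D,\qquad \|\Pi Ag\|\lesssim\pi\|s\|\,\|Ag\|^2. \tag{16}$$

We also have $|g_+^Ts|\le\pi+\overline G\|s\|^2\lesssim\pi$ and $\|\tilde y\|\lesssim\|s\|$. Since

$$s^T\tilde y\ge\underline G\|s\|^2-(g_+^Ts)^2/\|f_+\|^2, \tag{17}$$

there is a constant $C_0$ such that

$$\|s\|\ge C_0\pi\quad\Rightarrow\quad\|w\|\lesssim1. \tag{18}$$

Call an accepted step of the block *short* if $\|s\|<C_0D$. Call it *terminal* if at least one of the following holds:

- it ends with a restart;
- it is a gradient step;
- it is short, and either has $\rho\le\overline\rho$ or directly follows a rejection.

(b) We show that a terminal step is followed by a gradient step. We have

$$\Delta_+/\|d_+^C\|\lesssim\|s\|\,\|A_+g_+\|^2. \tag{19}$$

After a restart, the right-hand side is $O(\sqrt\kappa)$. In the remaining cases we claim that

$$\|s\|\lesssim D,\qquad \|A_+g_+\|\lesssim1+\sqrt M\,\|s\|. \tag{20}$$

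For a gradient step, $\|s\|\lesssim\pi<D$. Since $g$ is parallel to $s$, (5) gives $\|A_+g\|\lesssim1$. Then (20) follows from $g_+=g+y$.

For a mixed step of the third kind, we have $\pi\lesssim\|s\|^2$. If $\rho\le\overline\rho$, this is Lemma 4(b). If the preceding step $d'$ was rejected, then $\pi\le-g^Td'\lesssim\|d'\|^2\le\|s\|^2/\underline\beta^2$. Hence (18) applies for small $\kappa$, and (16) gives $\|\Pi Ag\|\lesssim M\|s\|^3\lesssim1$. Together with $\|\Pi Ay\|\lesssim\sqrt M\|s\|$ and (5), this proves (20).

By (20), the right-hand side of (19) is $O(D+MD^3)=O(\kappa)$. For small $\kappa$ the next step is therefore a gradient step. Its length is $O(\sqrt D)$, so it has $\rho>\overline\rho$ by Lemma 4(b). If it belongs to the block, it is terminal as well. Thus the radii grow geometrically after the first terminal step, and by Lemma 4(c) only $O(\log M)$ iterations of the block remain.

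(c) Now consider the part of the block before the first terminal step. All its accepted steps are mixed and are followed by updates.

A short step in this part has $\rho>\overline\rho$. Unless it opens the block, it directly follows an accepted step. That step is no longer than it, and so is also short. The short steps therefore form an initial segment with geometrically growing radii, and there are $O(\log M)$ of them.

Every other accepted step in this part has $\|w\|\lesssim1$ by (18). By (16),

$$\|\Pi Ag\|^2\lesssim D^3M\|Ag\|^2=\kappa^3\|Ag\|^2 .$$

Put $X=I+A^T\Pi A$ and $Y=I+B$. All eigenvalues of $Y^{-1}X$ lie in $(0,1]$, so their product is at most the smallest one. Hence

$$\frac{\det X}{\det Y}\le\frac{g^TXg}{g^TYg}\lesssim D+\kappa^3\lesssim\kappa .$$

By (5), $I+B_+$ is the sum of $X\succeq I$ and a positive semidefinite matrix of bounded norm. Thus $\det(I+B_+)\lesssim\det X$. We fix $\kappa$ so small that all preceding requirements hold and

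$$\det(I+B_+)\le\tfrac12\det(I+B).$$

These determinants lie in $[1,(1+M)^n]$, and rejections do not change them. So there are $O(\log M)$ such steps.

(d) Each rejection multiplies the radius by at most $\overline\beta$, and each accepted step multiplies it by at most $\overline\gamma$. Since $1/M\lesssim\Delta\le\overline\Delta$, the block also contains only $O(\log M)$ rejections. This proves the bound on $N$.

Finally, $F$ is uniformly convex and the values $F_i$ do not increase. A run that does not converge to the minimizer therefore has $\|g_i\|\ge\varepsilon$ for some $\varepsilon>0$ and all $i$. Applying the bound with $N=i$ and $M=\max(2,M_i)$ gives the remaining assertions. □

**Theorem 4.** (Two variables) *If A1 and A2 hold and $n\le2$, the method of Description 1 converges to the minimizer.*

**Proof** For $n=1$, every accepted step ends with a restart, so Theorem 3 applies. Let $n=2$ and suppose that $\|g_i\|\ge\varepsilon$ for all $i$. By Lemma 4, infinitely many steps are accepted, and $\pi\to0$ and $\|s\|\to0$ along them. By (2), all late accepted steps have $\|s\|=\Delta$. Hence $\Delta_i\to0$.

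Consider late mixed trial steps, each taken from a point $x_+$ reached by a step $s$. Along them $\|d_+^C\|\to0$, so $\|A_+\|\to\infty$. Thus $A_+$ comes from an update. Since $\Pi=0$ for $m=2$, we have $\|w\|\to\infty$, and therefore

$$(w^Ts)^2=s^T\tilde y=\|\tilde y\|^2/\|w\|^2=o(\|s\|^2).$$

By (17), $|g_+^Ts|\gtrsim\|s\|$. Moreover, $s$ becomes orthogonal to $w$, and $w^Td_+^N=0$. In the plane this means that the angle between the lines spanned by $s$ and $d_+^N$ tends to zero. Hence $-g_+^Td_+^N\gtrsim\|d_+^N\|$. The same inequality holds for $d_+^C$, and so for their convex combinations.

All late trial steps therefore satisfy $\pi\gtrsim\|d\|$. By Lemma 4(b) they are accepted, and the radius no longer decreases. This contradicts $\Delta_i\to0$. □

**Theorem 5.** (Global convergence) *Let A1 hold and let $c>0$. Modify Description 1 by restarting also whenever*

$$s^T\tilde y<c\,\|\tilde y\|^2. \tag{21}$$

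*Then the method stops at a stationary point or $\liminf\|g_i\|=0$.*

**Proof** We use Powell's argument [12]. Every update now has $\|w\|^2\le1/c$, so (5) gives

$$\mathrm{Tr}\,B_+\le\mathrm{Tr}\,B+\overline J^{\,2}+1/c .$$

Hence $\|B\|=O(k)$ up to the $k$-th accepted step. Suppose that $\|g_i\|\ge\varepsilon$ for all $i$. By Lemma 4(c), infinitely many steps are accepted. The $k$-th of them has $\pi\ge\|g\|\min(\Delta,\|d^C\|)\ge c'/k$ for some $c'>0$. This contradicts Lemma 4(a). □

## 6 Conclusions

- The restart test of [8] guarantees that the two conditions imposed on $A_+$ are compatible, but this is not enough for convergence. The usual safeguard works when it is applied to $\tilde y$, as in (21), and fails when it is applied to $y$.
- Under A1 and A2, three is the smallest dimension in which the method can fail.
- Under A1 and A2 with $n\ge4$, the critical growth exponent of $\|B_i\|$ is three. If the method is restarted whenever $\|B_+\|$ would exceed a large bound $M$, its worst-case iteration count at a fixed small tolerance lies between constant multiples of $M^{1/3}$ and $M^{1/3}\log M$.
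- The logarithmic gap remains open, as do the exponents for $n=3$ and for $m>n$. The examples concern dog-leg steps in exact arithmetic and use finely tuned data, so they do not conflict with the good numerical results reported in [8] and [9].
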